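# Log-Free Adaptivity to Local Smoothness and Dimension in Every Ball of a Metric Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression procedures that adapt to local smoothness and local dimension are known to pay a factor $\log n$. We give a procedure that confines this payment to a small set, inside every ball at once. With high probability it attains the usual adaptive rate at all points, and the rate without $\log n$ outside a small part of each ball that has room for logarithmically many optimal neighborhoods. The result holds for every distribution on a separable metric space, with universal constants. Lower bounds show that the tradeoff between the two guarantees is of optimal order.

## 1 Introduction

The difficulty of a regression problem often changes from one region of the input space to another. The target may be flat in one place and rough in the next, and the data may have a different dimension in each. A procedure should tune itself to these local features, and it is natural to ask what self-tuning costs.

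Kpotufe and Garg [1], building on [2], showed that a kernel regressor can adapt to both the Hölder exponent $\alpha$ and the dimension $d$ at $x$. With high probability, simultaneously at all $x$, its squared error is of order $(C_{n,\delta}/n)^{2\alpha/(2\alpha+d)}$. The factor $C_{n,\delta}$ contains the metric entropy of the whole space at scale $1/n$ and a term exponential in the worst local dimension. Reeve and Kabán [3] removed the covering numbers for a fixed query, leaving a factor $\ln(n/\delta)$. The recent local neural networks of Banerjee and Sarkar [4] also carry logarithms.

By Lepski's lower bound [5], the logarithm cannot be removed everywhere. It can disappear on average. In the one-dimensional white noise model, Cai and Low [6] remove it from the expected risk over suitable shrinking neighborhoods. Schmidt-Hieber [7] attains the adaptive $L^p$ and sup-norm rates with one estimator.

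Here we show that a single procedure has two properties, on one event of probability $1-\delta$. First, the rate of [1] holds at every point, with $\ln(n/\delta)$ in place of $C_{n,\delta}$. Second, in every ball that is not too small, $\ln(n/\delta)$ improves to $\ln(1/\eta)$ outside a set of mass at most $\eta$ times that of a dilate of the ball. The second property is the main contribution. Smoothness and dimension may change arbitrarily from point to point, and no doubling, covering or density condition is assumed.

The procedure intersects confidence sets across scales, as in [1, 8], with scale-dependent thresholds as in [9]. Each set pools evidence from points around the query, an idea familiar from block thresholding [10]. A final truncation reconciles the two guarantees, in the spirit of [7]. To work without doubling, we show that two linear orderings of the space can stand in for all of its balls. Adjacent dyadic systems [11] and locality-sensitive orderings [12] play a similar role in doubling spaces, but their number grows with the dimension. Two suffice here because we only need to match the mass of a ball, not to contain it.

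Section 2 fixes notation and Section 3 describes the procedure. The theorems are stated in Section 4 and proved in Section 5.

## 2 Setup and Notation

### 2.1 Distribution and sample

We observe $n\ge2$ i.i.d. pairs $(X_i,Y_i)$. The input has an arbitrary Borel law $\mu$ on a separable metric space $(\mathcal X,\rho)$. The output lies in an interval of known length $\Delta$, and $f(x)=\mathbb E[Y\mid x]$ is a fixed Borel version with values in that interval.

Balls are open unless stated otherwise. We set $\kappa=2^{17}$, and write $\kappa B=B(x,\kappa r)$ for $B=B(x,r)$. The letters $c,C$ denote universal positive constants that may change between occurrences. Subscripted constants are universal and fixed.

**Local complexity.** Let $\omega(x,r)=\sup_{x'\in B(x,r)}|f(x')-f(x)|$.

**Definition 1.** Fix $\delta\in(0,1/2]$. A radius $r$ is *admissible* at $x$ if $n\mu(B(x,r))\ge C_*\ln(n/\delta)$. For $t>0$, with $\inf\emptyset=\infty$, let
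$$R_t(x)=\inf_{r\text{ admissible}}\left\{\omega(x,\kappa r)^2+\frac{\Delta^2t}{n\mu(B(x,r))}\right\}.$$

Thus $R_1$ is the bias–variance tradeoff with no logarithm in the variance, and $R_{at}\le aR_t$ for $a\ge1$. A similar admissibility condition appears in [1].

**Smoothness and dimension.** Suppose that $\omega(x,h)\le\lambda h^\alpha$ and $\mu(B(x,h))\ge bh^d$ for all $h\le r$. These conditions follow from the local Hölder and homogeneity conditions of [1], and all their parameters may depend on $x$. Let $h$ solve $\lambda^2(\kappa h)^{2\alpha}=\Delta^2t/(nbh^d)$. Then
$$R_t(x)\le2(\lambda\kappa^\alpha)^{2d/(2\alpha+d)}\left(\frac{\Delta^2t}{nb}\right)^{2\alpha/(2\alpha+d)},\tag{1}$$
provided $\kappa h\le r$ and $h$ is admissible. For fixed $\delta$ and $1\le t\le\ln(n/\delta)$, both requirements hold for large $n$.

### 2.2 Local averages along two orderings

In the construction and the proofs we rescale so that $\Delta=1$.

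Take the largest $N=3M+1$, with $M=2^J$, such that $4N\le n$. Form four disjoint subsamples of size $N$: the *anchors*, the *probes*, and two labeled samples numbered $0$ and $1$. To break ties, attach an independent uniform $\xi\in[0,1]$ to each input. We then work in $\bar{\mathcal X}=\mathcal X\times[0,1]$ with the product law $\bar\mu$, identifying $S\subset\mathcal X$ with $S\times[0,1]$.

The next lemma is proved in Section 5.1.

**Lemma 1 (Two orderings).** *From the anchors one can construct, for $e\in\{0,1\}$, a Borel map $\Phi_e:\mathcal X\to\mathbb R$ and, for each $s\in\mathbb Z$, disjoint sets called the $s$-cells of order $e$, with the following properties.*

1. *Each $s$-cell has diameter at most $54\cdot64^s$, lies in an $(s+1)$-cell of the same order, and is the preimage of an interval under $\Phi_e$. Any two points share an $s$-cell for large $s$.*
2. *Suppose $B(x,r)$ holds $k\ge1$ anchors and $64^s\ge2r$. Then, in one of the two orders, $x$ lies in an $s$-cell that contains a closed ball centered at an anchor and holding at least $k$ anchors.*

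Order $e$ compares points of $\bar{\mathcal X}$ lexicographically by $(\Phi_e(x),\xi)$. Sort labeled sample $e$ in this order, and call the points of rank $1,4,\dots,3M+1$ *cuts*. They divide $\bar{\mathcal X}$ into $M$ right-closed intervals, the *sites*, numbered $1,\dots,M$, and two end pieces numbered $0$ and $M+1$.

Each site $l$ has two labeled points in its interior. Call their labels $U_l,U'_l$, in order of sample index. The two orders together give vectors $U,U'\in\mathbb R^{2M}$.

A *dyadic interval of level $i$* is a set of indices $(k2^i,(k+1)2^i]$, $k\in\mathbb Z$, identified with the union of its pieces. It is a *block* if it lies in $\{1,\dots,M\}$. A *direction* is an order together with a choice of left or right. For $y\in\bar{\mathcal X}$, a direction and a level $i$, define:

- the *next block*: the level-$i$ dyadic interval just beyond the one containing $y$, provided it is a block;
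- the *stretch*: the interval of $\bar{\mathcal X}$ from $y$, inclusive, to the far end of the next block;
- the *scale*: the infimum of those $s$ for which $y$ and the cut at that far end share an $s$-cell of that order.

For $i\le J-1$, some direction has a next block. Choose the direction of least scale, with a fixed rule for ties, and call its next block $D_i(y)$. For $g\in\mathbb R^{2M}$, let $A_ig(y)$ be the average of $g$ over $D_i(y)$. Thus $A_iU(y)$ is a local average of $2^i$ labels.

The *window* $W_j(y)$ is the stretch chosen at level $j+1$, and $P_j(y)$ is the set of probes in it.

## 3 Procedure for Scale Selection at $x$

Given $\eta,\delta\in(0,1/2]$, set
$$K=\lceil C_K/\eta\rceil,\qquad t=\lceil128\ln K\rceil,\qquad L=\lceil C_L\ln(n/\delta)\rceil,\qquad i_0=\lceil\log_2(4L)\rceil .$$
The procedure uses the levels $i_0,\dots,J-2$. If there are none, it returns $Y_1$.

For a level $j$ and an integer $\ell\ge1$, put
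$$\gamma_i=\ell2^{i-j},\qquad\sigma_i^2=2^{-i}\max\{0,\ln(1/\gamma_i)\},\qquad i_0\le i\le j.$$
Let $\mathcal C(y,j,\ell)$ be the set of $u\in[Y_1-1,Y_1+1]$ satisfying
$$2^j(A_jU(y)-u)^2\le C_T\ell,\tag{T1}$$
$$\sum_{z\in P_j(y)}\max_{i_0\le i\le j}\big(|A_iU(z)-u|-\sigma_i\big)_+^2\le C_T\ell,\tag{T2}$$
$$\sum_{z\in P_j(y)}(A_iU(z)-u)(A_iU'(z)-u)\le C_T\ell\gamma_i^{-3/4}\quad\text{whenever }\gamma_i\le1.\tag{T3}$$
Condition (T1) is the usual confidence interval. The other two ask that $u$ also fit the averages at nearby probes. The product of independent replicates in (T3), a standard device for estimating a square, removes the noise variance.

Let $\beta\in\{2t,L\}$. Level $j$ is *accepted* if
$$\bigcap_{i_0\le j'\le j}\ \bigcap_{\ell\ge\beta+j-j'}\mathcal C(y,j',\ell)\neq\emptyset .$$
The conditions are vacuous for large $\ell$, so only finitely many matter. Let $\hat j_\beta$ be the largest accepted level, and $\hat f_\beta(y)$ the least element of its intersection. If no level is accepted, set $\hat j_\beta=i_0$ and $\hat f_\beta(y)=A_{i_0}U(y)$. Write $V_\beta(y)=\beta2^{-\hat j_\beta}$.

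Let $\tilde f(y)$ be the projection of $\hat f_{2t}(y)$ onto
$$I(y)=\Big[\hat f_L(y)-\sqrt{C_3KV_L(y)},\ \hat f_L(y)+\sqrt{C_3KV_L(y)}\Big].$$
The estimate $\hat f(x)$ is the lower median of $\tilde f(x,\xi)$ over uniform $\xi\in[0,1]$.

## 4 Discussion of Results

**Theorem 1.** *For suitable universal constants, the following holds for every problem in Section 2.1 and all $\eta,\delta\in(0,1/2]$. With probability at least $1-\delta$:*

**(a)** *simultaneously for all $x\in\mathcal X$,*
$$|\hat f(x)-f(x)|^2\le\frac C\eta\,R_{\ln(n/\delta)}(x);$$

**(b)** *simultaneously for all balls $B$ of positive mass,*
$$\mu\left\{x\in B:\ |\hat f(x)-f(x)|^2>C\left(R_{\ln(1/\eta)}(x)+\frac{\Delta^2\ln(n/\delta)}{\eta^2\,n\mu(\kappa B)}\right)\right\}\le\eta\,\mu(\kappa B).$$

For fixed $\eta$, part (a) and (1) give the rate of [1] with $\ln(n/\delta)$ replacing $C_{n,\delta}$. The bounded diameter, the covering numbers, and Assumptions 1 and 2 of [1] are not needed.

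In part (b), the logarithm is divided by the mass of the *whole region* $\kappa B$, rather than by the mass of the optimal neighborhood of $x$. That term is absorbed into the first once the ratio of these masses exceeds $\eta^{-2}\ln(n/\delta)$. The rate is then $n^{-2\alpha/(2\alpha+d)}$, with the point's own $\alpha$ and $d$, and with a constant free of $n$ and $\delta$.

The ball may be chosen after seeing the data. Wherever $\mu(\kappa B)$ is comparable to $\mu(B)$, the exceptional points form an $O(\eta)$ fraction of $B$. Letting the radius grow shows that, in every space, the squared error is $O\big(R_{\ln(1/\eta)}(x)+\Delta^2\ln(n/\delta)/(\eta^2n)\big)$ outside a set of mass $\eta$.

The main features of the theorem are already forced on the unit interval.

**Theorem 2.** *Let $\mu$ be uniform on $[0,1]$, $Y\in\{0,1\}$ and $\delta=1/4$. For an arbitrary estimator $\hat g$, write*
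$$E(\tau)=\big\{x:|\hat g(x)-f(x)|^2\ge\tau\max\{R_1(x),n^{-1/2}\}\big\}.$$
*Fix $\Gamma,\tau\ge1$. For all large $n$, every $\hat g$ satisfies the following.*

1. *Suppose that for every $f$, with probability at least $3/4$, $|\hat g-f|^2\le\Gamma R_{\ln n}$ everywhere. Then for some $f$, with probability at least $1/2$, $\mu(E(c\ln n))\ge c/\Gamma$.*
2. *For some $f$, with probability at least $1/2$, $\mu(E(\tau))\ge e^{-C\tau}$.*
3. *For some $f$, with probability at least $1/2$, there is an interval $B$ on half of which $|\hat g-f|^2\ge c\ln n\cdot\max\{R_1,1/(n\mu(B))\}$.*

The first item shows that an estimator satisfying (b) must pay the factor $1/\eta$ in (a). The other two show that $\ln(1/\eta)$ and the additive $\ln n$ in (b) are of the right order. We do not claim that the power $\eta^{-2}$ is optimal. The constants are large, and the procedure differs from the kernel rule of [1], about which we make no new claim.

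The proof of (b) separates two ways of failing. Noise may be unusually large near $x$. Lemma 6 shows that such points are sparse in any prescribed region, with overwhelming probability. Alternatively, the procedure may accept a coarse scale and miss a feature at $x$. Then (T2) and (T3) force such features to be rare in the accepted window, and Lemma 4 sums over windows without losing a factor for the number of scales.

## 5 Analysis

All our estimates lie in $[Y_1-1,Y_1+1]$, so their errors are at most $2$. Theorem 1 is therefore trivial if $K>n$ or $n\le CL$, and we exclude these cases. Taking $C_K$ and then $C_L$ large, we have $K>8$ and $L\ge\max\{2t,\log_2n\}$.

The *design* consists of the anchors, cuts and probes. Given the design, the coordinates of $U,U'$ are independent. Both $U_l$ and $U'_l$ have mean $\theta_l$, the $\bar\mu$-average of $f$ over site $l$. This is the usual conditional independence of the points between order statistics. Put $\varepsilon=U-\theta$ and $\varepsilon'=U'-\theta$. Masses of exceptional sets may be read as outer measures.

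### 5.1 Supporting Lemmas

*Proof of Lemma 1.* For each $e$ we build nested partitions of the anchors into $s$-clusters of diameter at most $52\cdot64^s$. Fix $s_0$ such that $2\cdot64^{s_0}$ is below every positive distance between anchors. For $s\le s_0$, the clusters are the classes of coincident anchors.

Let $s>s_0$ and $h=64^s$. The *weight* of an anchor is the number of anchors at distance at most $h$ from it. Scan the anchors by decreasing weight, in the manner of [13]. Keep an anchor as a *center* if it is more than $8h$ from all earlier centers.

The *parent* of a center is the earliest center within $16h$ of it. This defines a forest whose roots are their own parents. In order $e$, a center is *active* if it is a root or its depth is congruent to $e$ modulo $2$. Every center is active or has an active parent.

Choose a representative of each $(s-1)$-cluster. If an active center lies within $3h$ of the representative, assign the cluster to this center, which is unique. Otherwise assign it to the earliest active center within $25h$. One exists, since $8h+16h\le25h$. Clusters assigned to the same center merge. The old clusters have diameter at most $h$, so the new ones have diameter at most $52h$.

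We claim that, in one of the two orders, a given anchor $a$ is assigned to a center of at least its own weight. Let $z_0$ be a nearest center to $a$, and $z_1$ its parent. Some center within $8h$ of $a$ is at least as heavy as $a$. It is within $16h$ of $z_0$, so $z_1$ is also at least as heavy as $a$.

Choose $e$ congruent to the depth of $z_1$. Then $z_1$ is active, and $z_0$ is either inactive or equal to $z_1$. If the first assignment rule applies to the cluster of $a$, the chosen center is within $4h$ of $a$. It must then be $z_0$, and hence $z_1$. If the second rule applies, $z_1$ is eligible, being within $h+8h+16h$ of the representative. The claim follows.

Let $a(x)$ be the nearest anchor to $x$, with ties broken by index. The cell of an $s$-cluster $Q$ is $\{x:a(x)\in Q,\ \rho(x,a(x))\le64^s\}$. Nestedness and the diameter bound are immediate, and there is only one cluster for large $s$.

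If $z$ is active and $\rho(x,z)\le h$, then $\rho(a(x),z)\le2h$, and the first rule assigns $a(x)$ to $z$. So the cell of $z$ contains the closed ball of radius $h$ about $z$. Under the hypothesis of item 2, $a(x)$ has weight at least $k$, and the claim proves that item. For $s\le s_0$ one simply takes $z=a(x)$.

Finally, let $d_s(x)$ be one less than the least anchor index in the cluster of the $s$-cell of $x$, or $N$ if $x$ is in no $s$-cell. Put $\Phi_e(x)=\sum_sd_s(x)(N+2)^s$. The digits vanish for large $s$, so the sum converges. An $s$-cell is specified by the digits in positions at least $s$, and the lower digits contribute less than $(N+2)^s$. Hence each cell is the preimage of an interval. ∎

**Lemma 2 (Design).** *With probability at least $1-n^Ce^{-L}$, the design has the following properties.*

1. *A dyadic interval of level $i\ge i_0$ has mass at most $7\cdot2^i/N$ and holds at most $15\cdot2^i$ probes. If it is a block, its mass is at least $2^i/N$.*
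2. *Let $j\ge i_0$ and $n\mu(B(x,r))\ge C_22^j$. Then $j\le J-2$, and $B(x,3r)$ holds an anchor. For all $y=(x,\xi)$, $i\le j'\le j$ and $z\in W_{j'}(y)$, both $W_{j'}(y)$ and $D_i(z)$ lie in $B(x,\kappa r/3)$.*
3. *For a level $j$, positive integers $\ell,\Gamma,\tau\le n^2$ and $u\in\mathbb R$, let*
$$G=\{z:(A_i\theta(z)-u)^2>\Gamma\ell2^{-j}+\tau2^{-i}\text{ for some }i_0\le i\le j\}.\tag{2}$$
*For every such $G$ and every interval $W$ of either order, $N\bar\mu(W\cap G)\le2\,\#\{\text{probes in }W\cap G\}+4L$.*

*Proof.* We use the relative Vapnik–Chervonenkis inequalities [14, Theorem 5.1] in the following form. For $N$ i.i.d. points and a class of universally bounded VC dimension, with probability at least $1-n^Ce^{-L}$, every set $S$ in the class and its sample count $\#S$ satisfy
$$N\bar\mu(S)\le2\,\#S+4L,\qquad\#S\le2N\bar\mu(S)+4L.\tag{3}$$

Given the anchors, apply (3) to intervals, for the labeled samples and for the probes. A block holds $3\cdot2^i$ labeled points, and no dyadic interval of that level holds more. This gives item 1.

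For item 3, condition on the anchors and cuts, and fix $j,\ell,\Gamma,\tau$. Then $G=\{g_1>u\}\cup\{g_2<u\}$ for two fixed functions $g_1,g_2$. So the sets $W\cap G$ have bounded VC dimension. Apply (3) and a union bound.

For item 2, let $p\le1/2$ be a power of two with $Np\ge8L$. Call $x'$ *poor* if the smallest closed ball about $x'$ of mass at least $p$ holds fewer than $Np/2$ anchors. By Chernoff's bound, each $x'$ is poor with probability at most $e^{-L}$. By Markov's inequality, the poor points have mass less than $p$, except with probability $ne^{-L}$. Assume this for all such $p$.

A ball $B(x,r)$ of mass at least $p$ then contains a point that is not poor, and that point's closed ball lies in $B(x,3r)$. Hence $B(x,3r)$ holds at least $N\mu(B(x,r))/4$ anchors whenever $N\mu(B(x,r))\ge16L$.

Apply Lemma 1 to $B(x,3r)$, with the least $s$ such that $64^s\ge6r$. Also apply (3) to the closed balls about each anchor, using the other anchors as the sample. For large $C_2$, the resulting cell of $x$ has mass at least $c\mu(B(x,r))$. By (3) for intervals, it holds at least $2^{j+3}$ cuts. Half of them lie on one side of $y$, so the level-$(j+1)$ stretch on that side exists and has scale at most $s$.

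Consequently each $W_{j'}(y)$, $j'\le j$, lies in an $s$-cell of $x$, together with its far cut. This window ends with two level-$j'$ blocks. So every $z$ in it has, on one side, a level-$j'$ stretch of scale at most $s$. It follows that $D_i(z)$ lies in an $s$-cell of $z$ for all $i\le j'$. All points concerned are within $108\cdot64^s<108\cdot384\,r<\kappa r/3$ of $x$. ∎

Until the end of Section 5.3 we condition on a design with these properties. We choose $C_*$ so that admissible radii satisfy $n\mu(B(x,r))\ge C_22^{i_0}$.

**Lemma 3 (Maximal inequality).** *For $g\in\mathbb R^{2M}$, $\ \sum_{z\text{ probe}}\max_{i\ge i_0}(A_ig(z))^2\le C|g|^2$.*

*Proof.* Suppose $|A_ig(z)|>u$. Then $D_i(z)$ lies in a maximal block $D$ on which the average of $|g|$ exceeds $u$. The probe $z$ lies in $D$ or in one of its two neighbors, and there are at most $45|D|$ such probes. So the number of probes whose maximum exceeds $u$ is at most $45$ times the number of sites where the dyadic maximal function of $|g|$ exceeds $u$. Integrate and apply Doob's $L^2$ inequality. ∎

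**Lemma 4 (Covering).** *Let $a_{ij}>0$ be nonincreasing in each index, let $q>0$, and let $F,S\subset\bar{\mathcal X}$. Suppose each $y\in F$ has levels $i_0\le i\le j$ and a value $u$ such that $W_j(y)\subset S$, $|A_i\theta(y)-A_j\theta(y)|>2a_{ij}$, and*
$$\bar\mu\{z\in W_j(y):|A_k\theta(z)-u|>a_{kj}\text{ for some }i_0\le k\le j\}\le q2^j/n.\tag{4}$$
*Then $\bar\mu(F)\le q\bar\mu(S)$.*

*Proof.* Let $z\in F\cap W_j(y)$ have levels $i'\le j'\le j$. One of $A_{i'}\theta(z)$ and $A_{j'}\theta(z)$ is more than $a_{i'j'}$ from $u$. By monotonicity, $z$ belongs to the set in (4).

Consider the points of $F$ whose windows have a given direction. Let $\mathcal D$ be the family of blocks that end these windows. The windows ending with a given $D\in\mathcal D$, of level $j+1$, are nested. Their union $W_D$ therefore contains mass at most $q|D|/(2n)$ of points of $F$ with upper level at most $j$.

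Keep $D$ if it starts where the maximal member $D^*\supset D$ of $\mathcal D$ starts. If $D$ is not kept, the dyadic interval preceding it also lies in $D^*$. The points associated with $D$ then lie in $W_{D^*}$ and are counted there. So the kept blocks account for all points.

At most one block of each level is kept inside $D^*$. Hence the kept blocks have total size at most $2\sum|D^*|\le2N\bar\mu(S)$, by Lemma 2(1). Sum over the four directions and use $4N\le n$. ∎

### 5.2 Bounds on the noise

A *trial* $(j,\ell,D,P)$ consists of a level $j$, an integer $\ell\ge1$, a block $D$ of level $j$, and a set $P$ of at most $60\cdot2^j$ probes. Write $\langle g,g'\rangle_i=\sum_{z\in P}A_ig(z)A_ig'(z)$, with seminorm $\|\cdot\|_i$. Let $\bar\varepsilon_D$ be the average of $\varepsilon$ over $D$. The trial is *calm* if
$$2^j\bar\varepsilon_D^{\,2}\le C_1\ell,\qquad\sum_{z\in P}\max_{i_0\le i\le j}(|A_i\varepsilon(z)|-\sigma_i)_+^2\le C_1\ell,\tag{5}$$
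and, for all real $u$ and all $i$ with $\gamma_i\le1$,
$$\big|\langle U-u,U'-u\rangle_i-\|\theta-u\|_i^2\big|\le\tfrac12\|\theta-u\|_i^2+C_1\ell\gamma_i^{-3/4}.\tag{6}$$

Trials with different probes may use the same labels. Their failure probabilities nevertheless multiply.

**Lemma 5 (Joint failures).** *Take finitely many trials with pairwise disjoint blocks and pairwise disjoint probe sets. Let $\Lambda$ be the sum of their values of $\ell$. The probability that none is calm is at most $e^{-\Lambda}$.*

*Proof.* Call a variable $Z\ge0$ *controlled* if $\mathbb Ee^{cZ}\le e^{C\Lambda}$. By convexity, a sum of uniformly controlled variables with nonnegative weights of bounded total is controlled.

Let $\Psi$ be a convex $b$-Lipschitz function of independent variables, each in an interval of length one. Then $\mathbb P(\Psi>\mathbb E\Psi+u)\le e^{-u^2/(2b^2)}$ [15, Theorem 6.10]. In particular,
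$$\Psi\ge0\text{ convex and }C\text{-Lipschitz, with }\mathbb E\Psi^2\le C\Lambda\quad\Longrightarrow\quad\Psi^2\text{ is controlled.}\tag{7}$$

Sum either left-hand side of (5) over the trials. The square root of the sum is convex in $\varepsilon$. It is $C$-Lipschitz by disjointness and Lemma 3. The first sum has mean at most $\Lambda$. For the second, Hoeffding's inequality bounds the mean contribution of a probe by
$$\sum_i2^{-i}e^{-2^{i+1}\sigma_i^2}=\ell2^{-j}\sum_i\min\{\gamma_i,\gamma_i^{-1}\}\le4\ell2^{-j}.$$
So both sums are controlled.

For (6), let $\Pi_i$ be the orthogonal projection in $\mathbb R^P$ onto the span of $A_i\theta$ and the constant vector. Expanding the product shows that the left side of (6) is at most $\frac12\|\theta-u\|_i^2+Z_i$, where
$$Z_i=|\Pi_iA_i\varepsilon|^2+|\Pi_iA_i\varepsilon'|^2+|\langle\varepsilon,\varepsilon'\rangle_i|.$$

Fix $k\ge0$. Each trial has at most one level $i$ with $\gamma_i\in(2^{-k-1},2^{-k}]$. On the probes of the trials having such a level, define $(Tg)(z)=A_ig(z)$. Lemma 3 gives $\|T\|\le C$. The first terms of the corresponding $Z_i$ sum to $|\Pi T\varepsilon|^2$, for a projection $\Pi$ of rank at most $2\Lambda$. This is controlled by (7), and so is its counterpart for $\varepsilon'$.

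For any choice of signs, $\sum_{\text{trials}}\pm\gamma_i^{1/2}\langle\varepsilon,\varepsilon'\rangle_i=\varepsilon^\top Q\varepsilon'$, where $Q=T^\top\mathrm{diag}(\pm\gamma_i^{1/2})T$. We have $\|Q\|\le C$ and
$$\|Q\|_{\rm HS}^2\le C\sum_{\text{trials}}\gamma_i|P|2^{-i}\le C\Lambda .$$
Hoeffding's lemma, followed by (7), gives $\mathbb Ee^{c\varepsilon^\top Q\varepsilon'}\le\mathbb Ee^{c^2|Q\varepsilon|^2/8}\le e^{C\Lambda}$. There are at most $2^\Lambda$ choices of signs, so $\sum_{\text{trials}}\gamma_i^{1/2}|\langle\varepsilon,\varepsilon'\rangle_i|$ is controlled.

Summing over $k$ with weights $2^{-k/4}$ shows that $\sum_{\text{trials}}\sum_{i:\gamma_i\le1}\gamma_i^{3/4}Z_i$ is controlled. Add the two sums from (5). If no trial is calm, the total exceeds $C_1\Lambda$. Markov's inequality finishes the proof when $C_1$ is large. ∎

Each direction in which $y$ has a next block at level $j$ defines a trial. Its $D$ is that block. Its $P$ is the set of probes in the level-$(j+1)$ stretch, or is empty if there is no such stretch. We say $y$ is *$(j,\ell)$-calm* if all these trials are calm.

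**Lemma 6 (Noisy points are sparse).** *Let a measurable $S\subset\bar{\mathcal X}$, a measurable $i:S\to\mathbb Z$ and $\phi>0$ be determined by the design. Call $y\in S$ noisy if it fails to be $(j,\ell)$-calm for some level $j$ and some*
$$\ell\ge t+|j-i(y)|+\phi2^j.$$
*With probability at least $1-4e^{-L}$, the noisy points have mass at most $C\big(e^{-t}\bar\mu(S)+L/(n\phi)\big)$.*

*Proof.* Fix a direction, and let $F$ be the set of points that are noisy in that direction. For a dyadic interval $H$ of level $j+1$, let $F_H$ be the set of its points that are noisy at level $j$. Give $H$ the weight $w_H=14\cdot2^j/N\ge\bar\mu(H)$.

Independently for each $H$, draw a point $y_H$ from the subprobability measure $\bar\mu|_{S\cap H}/w_H$, drawing nothing with the remaining probability. *Mark* $H$ if $y_H\in F_H$. Let $Z$ be the total weight of the maximal marked intervals. We claim that
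$$\mathbb E[Z\mid\text{data}]\ge\bar\mu(F)/2.\tag{8}$$

Argue by induction up the dyadic tree. Let $\pi=\bar\mu(F_H)/w_H$, and let $F'$ be the union of the $F_{H'}$ over $H'\subsetneq H$. Counting only intervals contained in $H$, the expected weight is at least
$$\pi w_H+(1-\pi)\bar\mu(F')/2\ge\big(\bar\mu(F_H)+\bar\mu(F')\big)/2,$$
because $\bar\mu(F')\le w_H$. This proves (8).

The *double* of $H$ is its union with the following dyadic interval of the same level. Greedy selection by decreasing length gives marked intervals with disjoint doubles and total weight at least $Z/6$. Expanding a product, as in Chernoff bounds for dependent events [16], we get
$$e^{\phi NZ/84}\le\sum_{\mathcal H}\prod_{H\in\mathcal H}(e^{\phi2^j}-1)\mathbf 1\{H\text{ marked}\}.$$
Here $\mathcal H$ ranges over all families with disjoint doubles, and $j+1$ is the level of $H$.

The trial of $y_H$ has its block and probes in the double of $H$. Given the drawn points, Lemma 5 and a sum over the values of $\ell$ bound the probability that all of $\mathcal H$ is marked by $\prod_H2e^{-t-|j-i(y_H)|-\phi2^j}$. Since $1-e^{-\phi2^j}\le\phi Nw_H/14$,
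$$\mathbb Ee^{\phi NZ/84}\le\prod_H\Big(1+\frac{\phi Ne^{-t}}7\int_{S\cap H}e^{-|j-i(y)|}\,d\bar\mu(y)\Big)\le e^{\phi Ne^{-t}\bar\mu(S)}.$$
By (8) and Jensen's inequality, the same bound holds for $\mathbb Ee^{\phi N\bar\mu(F)/168}$. Apply Markov's inequality in each direction, and use $N\ge n/8$. ∎

**Lemma 7 (Confidence sets).** *Let $y$ be $(j,\ell)$-calm.*

1. *Suppose $(\theta_l-f(x))^2\le\ell2^{-j}$ on every $D_i(z)$ with $z\in W_j(y)$ and $i_0\le i\le j$. Then $f(x)\in\mathcal C(y,j,\ell)$.*
2. *Suppose $u\in\mathcal C(y,j,\ell)$. Then $(A_j\theta(y)-u)^2\le C\ell2^{-j}$, and the set $G$ in (2) satisfies*
$$\bar\mu(W_j(y)\cap G)\le C\big(\Gamma^{-1}+\Gamma^{-1/8}e^{-\tau/128}+L2^{-j}\big)2^j/n.$$

*Proof.* Recall that $y\in W_j(y)$. Under the hypothesis of item 1, the bias contributes at most $C\ell$ to each of (T1)–(T3). With (5) and (6), this proves item 1 for large $C_T$.

For item 2, the first assertion follows from (T1) and (5). Conditions (T2) and (T3), with (5) and (6), give
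$$\sum_{z\in P_j(y)}\max_i\big(|A_i\theta(z)-u|-2\sigma_i\big)_+^2\le C\ell,\qquad\|\theta-u\|_i^2\le C\ell\gamma_i^{-3/4}\quad(\gamma_i\le1).$$
Write $a_i^2=\Gamma\ell2^{-j}+\tau2^{-i}$.

If $\gamma_i\ge e^{-\tau/16}$, then $2\sigma_i\le a_i/2$. A probe with $|A_i\theta(z)-u|>a_i$ at any such level contributes at least $\Gamma\ell2^{-j}/4$ to the first sum. There are at most $C2^j/\Gamma$ such probes in total.

At each remaining level, $a_i^2=2^{-i}(\Gamma\gamma_i+\tau)\ge2^{-i}(\Gamma\gamma_i)^{1/8}$. By the second bound, at most $C2^j\Gamma^{-1/8}\gamma_i^{1/8}$ probes exceed $a_i$. Sum this geometric series over $\gamma_i<e^{-\tau/16}$, and apply Lemma 2(3). ∎

### 5.3 Adaptivity

We now prove Theorem 1. The events discarded below and in Lemma 2 have total probability at most $n^Ce^{-L}$, which is at most $\delta$ for large $C_L$.

**Part (a).** As $y$ varies, at most $n^C$ triples $(j,D,P)$ occur, because $P$ consists of consecutive probes. By Lemma 5, we may assume that every $y$ is $(j,\ell)$-calm for all $j$ and all $\ell\ge L$.

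Fix $y=(x,\xi)$ and let $j=\lfloor\log_2(L/(2C_2R_L(x)))\rfloor$. If $j<i_0$, then $R_L(x)\ge c$ and there is nothing to prove. Otherwise choose $r$ attaining $R_L(x)$ within a factor $2$. Then $n\mu(B(x,r))\ge C_22^j$ and $\omega(x,\kappa r)^2\le L2^{-j}$.

By Lemmas 2(2) and 7(1), $f(x)$ lies in the intersection at level $j$ for $\beta=L$. Thus $\hat j_L\ge j$ and $V_L(y)\le CR_L(x)$. Since $\hat j_L-j\le L$, we have $\hat f_L(y)\in\mathcal C(y,j,2L)$. Lemma 7(2) gives $|\hat f_L(y)-f(x)|^2\le CR_L(x)$.

Every point of $I(y)$ therefore has squared error at most $CKR_L(x)$. This holds for all $\xi$, and so for the median.

**Part (b), Step 1: reference levels.** For each power of two $p\in[1/n,1]$, define $\phi=KL/(np)$ and, for $y=(x,\xi)$,
$$i(y)=\max\left\{i_0,\ \left\lfloor\log_2\frac t{2C_2(R_t(x)+\phi)}\right\rfloor\right\}.$$
An admissible radius attaining $R_t(x)$ within a factor $2$ satisfies the hypothesis of Lemma 2(2) at level $i(y)$. Hence
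$$(A_{i(y)}\theta(y)-f(x))^2\le2R_t(x),\qquad t2^{-i(y)}\le C(R_t(x)+\phi).\tag{9}$$

For an anchor $a$, let $S_{a,p}$ be the union of all balls about $a$ of mass at most $p$. It has mass at most $p$. By Lemma 6, we may assume that for every $(a,p)$ the noisy points of $S_{a,p}$ have mass at most $Cp/K$. The rest of the proof is deterministic.

Fix $B=B(x_0,r_0)$, and let $p$ be the least power of two with $p\ge\mu(\kappa B)$. We may assume that $\mu(B)>\eta\mu(\kappa B)$ and $K^2L/(np)\le1$, since otherwise (b) is trivial. In particular $p\ge1/n$ and $K\phi\le1$.

Let $j_B$ be the largest integer with $C_22^{j_B}\le n\mu(B)$. For $C_K\ge4C_2$,
$$\phi2^{j_B}\ge L,\qquad2^{j_B}\ge KL,\qquad i(y)\le j_B.\tag{10}$$
By Lemma 2(2), there is an anchor $a\in B(x_0,3r_0)$. Then $B\subset B(a,4r_0)\subset\kappa B$, so $B\subset S_{a,p}$. Applying the same lemma to $B(x,2r_0)\supset B$ shows that $W_j(y)\subset\kappa B$ for all $y\in B$ and $j\le j_B$.

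Discard the noisy points of $B$. Every remaining $y$ has
$$\hat j_\beta\ge i(y)\qquad\text{for }\beta\in\{2t,L\}.\tag{11}$$
This is automatic if $i(y)=i_0$. Otherwise $\phi2^{i(y)}\le t$ and $2R_t(x)\le t2^{-i(y)}$. Then $y$ is $(j',\ell)$-calm whenever $j'\le i(y)$ and $\ell\ge\beta+i(y)-j'$. By Lemmas 2(2) and 7(1), level $i(y)$ is accepted.

**Step 2: coarse scales rarely mislead.** We claim that, after discarding a further mass $Cp/K$,
$$|\hat f_\beta(y)-f(x)|^2\le C_3\big(KV_\beta(y)+K\phi+R_t(x)\big)\quad\text{whenever }2^{\hat j_\beta}\ge KL.\tag{12}$$

Such a $\hat j_\beta$ exceeds $i_0$, so it is an accepted level. Put $i=i(y)$, $j=\min\{\hat j_\beta,j_B\}$, $m=j-i\ge0$ and $u=\hat f_\beta(y)$. By (10),
$$\hat j_\beta-j\le\phi2^j,\qquad\beta2^{-j}\le V_\beta(y)+\phi,\qquad2^j\ge KL.$$
So for every $\ell\ge\beta+m+\phi2^j$, the point $y$ is $(j,\ell)$-calm and $u\in\mathcal C(y,j,\ell)$. We apply Lemma 7(2) in two ways.

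*Case $m\le\beta+\phi2^j$.* Take $\ell=\ell_j=2\beta+\lceil2\phi2^j\rceil$, $\Gamma=K$ and $\tau=t$. Then (4) holds with $q=C/K$ and
$$a_{ij}^2=K\ell_j2^{-j}+t2^{-i}.$$
This array is nonincreasing in both indices and does not depend on $y$. By Lemma 4 with $S=\kappa B$, all points in this case, except for mass $Cp/K$, satisfy $|A_i\theta(y)-A_j\theta(y)|\le2a_{ij}$. Also $(A_j\theta(y)-u)^2\le C\ell_j2^{-j}$, and $\ell_j2^{-j}\le C(V_\beta(y)+\phi)$. With (9), this gives (12).

*Case $m>\beta+\phi2^j$.* Treat each value of $m$ separately. Take $\ell=2m$, $\Gamma=2^{\lfloor m/2\rfloor}$ and $\tau=1$. Since $L2^{-j}\le2^{-m}$, condition (4) holds with $q=C2^{-m/16}$ and $a_{ij}^2=2m\Gamma2^{-j}+2^{-i}$. By Lemma 4, outside mass $C2^{-m/16}p$,
$$(A_i\theta(y)-u)^2\le C(m2^{-m/2}+1)2^{-i}\le C2^{-i}.$$
With (9), this gives (12). The discarded masses, summed over $m>2t$, total at most $Cp/K$.

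This proves the claim and fixes $C_3$, which we take to be at least $4$.

**Step 3: the final estimate.** Let $y$ be a remaining point and $i=i(y)$. We first show that
$$|\hat f_{2t}(y)-f(x)|^2\le C(R_t(x)+K\phi).\tag{13}$$
If $\hat j_{2t}-i\ge\log_2K$, then (12) applies and $KV_{2t}(y)\le2t2^{-i}$. So (13) follows from (9).

Otherwise $0\le\hat j_{2t}-i\le t$, by (11). Either $\hat f_{2t}(y)\in\mathcal C(y,i,3t)$, or no level was accepted and $\hat f_{2t}(y)=A_iU(y)$. In both cases $(\hat f_{2t}(y)-A_iU(y))^2\le Ct2^{-i}$. Since $y$ is not noisy, $(A_i\varepsilon(y))^2\le C(t2^{-i}+\phi)$. Again (9) gives (13).

Next, the squared distance from $f(x)$ to $I(y)$ is at most $C_3(K\phi+R_t(x))$. If $2^{\hat j_L}\ge KL$, this follows from (12). Otherwise $I(y)$ has half-width at least $2$ and contains $f(x)$.

Projection onto an interval satisfies
$$|\tilde f(y)-f(x)|\le\max\big\{|\hat f_{2t}(y)-f(x)|,\ \mathrm{dist}(f(x),I(y))\big\}.$$
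Hence $\tilde f$ obeys the bound (13) on $B$, outside $\bar\mu$-mass $Cp/K$. If the median violates this bound at $x$, so do at least half of the values of $\xi$. The exceptional $\mu$-mass is therefore at most $Cp/K$, which is at most $\eta\mu(\kappa B)$ for large $C_K$.

Finally, $t\le C\ln(1/\eta)$ and $K\phi\le C\ln(n/\delta)/(\eta^2n\mu(\kappa B))$. This proves (b). ∎

### 5.4 Lower bounds

*Proof of Theorem 2.* Divide $[0,1]$ into $H=\lfloor\sqrt n\rfloor$ equal regions. Fix $h\le1/2$. Let $Q_k$ be the central interval of length $w=h/H$ in region $k$, and let $B_k$ be the central half of $Q_k$. For independent fair bits $\zeta_k$, put
$$f=\tfrac12+\epsilon\sum_k\zeta_k\mathbf 1_{Q_k},\qquad nw\epsilon^2=s,\qquad1\le s\le\tfrac1{32}\ln n.$$
For large $n$ we have $\epsilon\le1/4$, and the radii used below are admissible.

Set $\hat\zeta_k=1$ if $\hat g\ge(1+\epsilon)/2$ on at least half of $B_k$, and $\hat\zeta_k=0$ otherwise. If $\hat\zeta_k\ne\zeta_k$, the squared error is at least $\epsilon^2/4=s/(4nw)$ on half of $B_k$. On $B_k$, the radius $w/(4\kappa)$ gives
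$$\max\{R_1(x),\ n^{-1/2},\ 1/(n\mu(B_k))\}\le2\kappa/(nw).\tag{14}$$
Each wrong bit thus contributes mass at least $w/4$ to $E(s/(8\kappa))$.

The likelihood factorizes over the regions, so the bits remain independent given the data and any randomness of $\hat g$. Let $\mathcal L_k$ be the likelihood ratio for bit $k$. Under either value of that bit, both $\mathcal L_k$ and $1/\mathcal L_k$ have mean at most $(1+8w\epsilon^2)^n\le e^{8s}$.

Put $\Lambda=1000e^{8s}$, and call $k$ *ambiguous* if $\mathcal L_k\in[1/\Lambda,\Lambda]$. By Markov's inequality, applied twice, at most $H/16$ regions are unambiguous with probability at least $0.96$. Given the data, the guesses in ambiguous regions are wrong independently, each with probability at least $1/(1+\Lambda)$. Moreover $H/\Lambda\to\infty$. So for large $n$, with probability at least $0.9$, all of the following hold:

- at most $H/16$ regions are unambiguous, and at least $3H/8$ bits equal $1$;
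- at least $H/(4\Lambda)$ guesses are wrong;
- either some $k$ has $\hat\zeta_k=1$ and $\zeta_k=0$, or fewer than $H/16$ ambiguous regions have $\hat\zeta_k=1$.

Averaging over the bits, item 2 follows with $h=1/2$ and $s=8\kappa\tau$. Item 3 follows from (14), with $h=1/2$ and $s=(\ln n)/32$.

For item 1, take $s=(\ln n)/32$ and $h=1/(300\kappa\Gamma)$. If $\zeta_k=0$, the radius $1/(4\kappa H)$ shows that, on $B_k$,
$$\Gamma R_{\ln n}\le2\kappa\Gamma H\ln n/n=64\kappa\Gamma h\epsilon^2<\epsilon^2/4.$$
The assumed uniform bound therefore rules out $\hat\zeta_k=1$ with $\zeta_k=0$. With probability at least $0.65$, at most $H/8$ guesses equal $1$, and so at least $H/4$ guesses are wrong. Then $\mu(E(s/(8\kappa)))\ge h/16$. Some fixed value of the bits gives the required $f$. ∎
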